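\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\esjd}{\mathrm{ESJD}}
\newcommand{\acc}{\mathrm{acc}}

\title{Sharp bounds on the optimal acceptance rate of random-walk Metropolis algorithms in the Gaussian large-sample limit}
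\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a regular Bayesian model, a random-walk Metropolis algorithm with Gaussian proposals behaves in large samples like one with a Gaussian target. Schmon and Gagnon tuned this limiting algorithm by maximizing its stationary expected squared jumping distance in the Fisher-information norm. They found numerically that the optimal acceptance rate decreases with the dimension, stays above $0.234$, and responds little to correlation. We determine the exact range of this rate. For every Gaussian target and Gaussian proposal in dimension $d$, it lies between $\alpha_d$, its value under covariance matching, and $\alpha_1\approx0.439$. Neither bound can be improved, and $\alpha_d$ decreases strictly to the classical constant $0.2338\ldots$, which is thus a strict lower bound in every finite dimension. We also prove that the optimal scale is unique and that, among Gaussian proposals, covariance matching is exactly optimal for this criterion. The upper bound holds for jumps measured by any nonzero positive semi-definite quadratic form, whereas the lower bound does not. The bounds for the Fisher-information norm hold asymptotically for posteriors satisfying a Bernstein--von Mises theorem with second moments.
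\end{abstract}

\section{Introduction}

\subsection{Random-walk Metropolis algorithms in large samples}

Let $\pi_n$ be the posterior density of a parameter $\btheta\in\R^d$ given $n$ observations. A random-walk Metropolis (RWM) algorithm at $\btheta$ proposes
\[
 \btheta'=\btheta+\frac{\lambda}{\sqrt n}\,\bM_n\beps ,
\]
with $\beps$ standard normal, and moves there with probability $\min\{1,\pi_n(\btheta')/\pi_n(\btheta)\}$. The user chooses the matrix $\bM_n$ and the scale $\lambda>0$, the latter usually by monitoring the acceptance rate.

\citet{SG} showed that, under a Bernstein--von Mises theorem, the standardized stationary chain converges weakly as $n\to\infty$ with $d$ fixed. The limit is a RWM chain with target $N(\mathbf 0,\I^{-1})$ and increments $\lambda\bM\beps$, where $\I$ is the Fisher information at the true parameter and $\bM\bM^T=\lim\bM_n\bM_n^T$. They select $\lambda$ by maximizing the expected squared jumping distance (ESJD) of this chain in the norm defined by $\I$. Unless stated otherwise, ``optimal'' refers to this criterion.

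\subsection{Optimal acceptance rates}

The theory of optimal acceptance rates mostly concerns the limit $d\to\infty$. The value $0.234$ was derived by \citet{RGG} for product targets. \citet{SR} obtained it for a class of elliptical targets, using the same norm as above and a condition which limits the eccentricity. In the limits studied by \citet{SR} and \citet{YRR}, $0.234$ is an \emph{upper} bound on the optimal rate. Smaller rates also arise when a few directions are much narrower than the others and efficiency is measured along the wide ones \citep{Bedard,BRTP}. Asymptotic arguments for matching the proposal covariance to that of the target are given by \citet{RR} and \citet{Negrea}.

In finite dimension, \citet{SR} give exact formulae, show that an optimal scale exists, and obtain the rate $0.439$ for a one-dimensional Gaussian. The decrease of the optimal rate with $d$ has been seen in computations since \citet{GRG}; \citet{LWDR} report extensive recent experiments. \citet{FJ} prove sharp non-asymptotic bounds on lag-one autocorrelations, which concern the size of the ESJD rather than the location of its maximum.

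The closest work is that of \citet{SG}. With $\bM\bM^T=\I^{-1}$, their computed optimal rates fall from $44\%$ at $d=1$ to about $24\%$ at $d=50$. With an isotropic proposal and an autoregressive target, their rates exceed $0.234$ and increase only slightly with the correlation. They support these findings with two convexity inequalities for the acceptance rate at a \emph{fixed} normalized scale. Such inequalities do not compare optimal rates, because the optimal scale also moves. We shall see that this movement can even reverse the effect of convexity.

\subsection{Contributions}

We establish how far these findings extend. To our knowledge, the following are the first sharp bounds on the optimal acceptance rate that cover every finite dimension and every covariance structure. For Gaussian targets and Gaussian proposals, we prove that:
\begin{itemize}
\item[(i)] the optimal scale is unique, and the optimal rate lies in $[\alpha_d,\alpha_1]$, where $\alpha_d$ is the rate under covariance matching; both ends are sharp, and $\alpha_d$ decreases strictly to $0.2338\ldots$ (Section~\ref{sec:range});
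\item[(ii)] the optimal ESJD is a strictly Schur-concave function of the eigenvalues of $\bM^T\I\bM$, so covariance matching is the unique best choice (Section~\ref{sec:matching});
\item[(iii)] an acceptance rate above $\alpha_1$ is suboptimal for the lag-one autocorrelation of every nonzero linear function (Section~\ref{sec:norms}).
\end{itemize}
Section~\ref{sec:posterior} carries (i) over to posterior distributions as $n\to\infty$, under a moment condition.

Our proofs use a differentiation identity from the study of weighted sums of gamma variables \citep{BDHP,SB,RS}. In those works the weights are compared at a fixed sum. Here they are constrained by the first-order condition for optimality, which has no explicit solution. We control this constraint through a differential inequality, and then use recurrences for half-integer moments of Gaussian quadratic forms. These reduce the problem, in all dimensions at once, to elementary inequalities in two variables.

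\subsection{Notation and framework}

We write $\mathbf 1$ for the identity matrix, $\Phi$ for the standard normal distribution function, and $\|\bv\|_{\I}^2=\bv^T\I\bv$. The matrix $\I$ is positive definite and $\bM$ is a nonzero $d\times d$ matrix; singular $\bM$ are admitted as boundary cases. The limiting chain $(\bZ_k)_{k\ge0}$ always starts from $N(\mathbf 0,\I^{-1})$.

Given an increment $\bv$, the logarithm of the Metropolis ratio is $N(-\|\bv\|_\I^2/2,\|\bv\|_\I^2)$, so the mean acceptance probability is $2\Phi(-\|\bv\|_\I/2)$. As in \citet[Corollary 1]{SG}, the acceptance rate and the ESJD are therefore
\begin{equation}\label{eq:formulae}
\begin{split}
 \acc(\lambda)&=2\,\E\big[\Phi(-\lambda\|\bM\beps\|_\I/2)\big],\\
 \esjd(\lambda)&=\E\|\bZ_1-\bZ_0\|_\I^2
 =2\lambda^2\,\E\big[\|\bM\beps\|_\I^2\,\Phi(-\lambda\|\bM\beps\|_\I/2)\big].
\end{split}
\end{equation}
They depend on $(\I,\bM)$ only through the vector $\bbeta=(\beta_1,\dots,\beta_d)$ of eigenvalues of $\bM^T\I\bM$. \emph{Covariance matching} means $\bM\bM^T\propto\I^{-1}$, or equivalently $\beta_1=\dots=\beta_d$. Finally, $\ell_\infty\approx2.381$ denotes the maximizer of $2\ell^2\Phi(-\ell/2)$, $E_\infty\approx1.326$ the maximum, and $\alpha_\infty=2\Phi(-\ell_\infty/2)\approx0.2338$.

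\section{The range of the optimal acceptance rate}\label{sec:range}

Part (i) of our main result shows that the optimal scale $\hat\lambda$ is well defined. We put
\[
 \hat\alpha(\bbeta)=\acc(\hat\lambda),\qquad \hat E(\bbeta)=\esjd(\hat\lambda).
\]
Both are unchanged when $\bbeta$ is multiplied by a positive constant. Their values at $(1,\dots,1)\in\R^d$ are denoted by $\alpha_d$ and $E_d$. The numbers $\alpha_d$ are the ones estimated in \citet[Table 1]{SG}; for example, $\alpha_1\approx0.439$ and $\alpha_2\approx0.351$.

\begin{theorem}\label{thm:main}
Consider the stationary RWM with target $N(\mathbf 0,\I^{-1})$ on $\R^d$ and increments $\lambda\bM\beps$.
\begin{itemize}
\item[(i)] The function $\esjd$ in \eqref{eq:formulae} has exactly one stationary point $\hat\lambda\in(0,\infty)$, which is its global maximizer. It depends continuously on $\bbeta$.
\item[(ii)] We have
\[
 \alpha_d\le\hat\alpha(\bbeta)\le\alpha_1 .
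\]
Equality holds on the left if and only if all the $\beta_k$ are equal, and on the right if and only if exactly one of them is positive.
\item[(iii)] We have $\alpha_1>\alpha_2>\cdots$ and $\alpha_d\to\alpha_\infty$. In particular, $\hat\alpha(\bbeta)>\alpha_\infty$.
\end{itemize}
\end{theorem}

All proofs are in Appendix~\ref{sec:proofs}. The rates computed under covariance matching are thus the exact lower envelope over all Gaussian targets and proposals.

No narrower interval is valid, even for isotropic proposals and standardized parameters. Let $d\ge2$ and $\bM=\mathbf 1$, and let $\I^{-1}$ have unit diagonal and all other entries equal to $\rho\in(-1/(d-1),0]$. Then $\bbeta$ has one entry $1/\{1+(d-1)\rho\}$ and $d-1$ entries $1/(1-\rho)$. As $\rho$ decreases, the direction of $\bbeta$ moves from $(1,\dots,1)$ towards $(1,0,\dots,0)$. By continuity, the optimal rate takes \emph{every} value in $[\alpha_d,\alpha_1)$. In high dimension it can therefore be close to $0.44$ although all pairwise correlations are tiny. The weak dependence on correlation seen in the autoregressive experiments does not hold in general.

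Recall that $\bbeta$ majorizes $\bbeta'$ when $\bbeta'$ is an average of permutations of $\bbeta$. A function is Schur-convex if it preserves this order, and Schur-concave if it reverses it \citep{MOA}. For fixed $\lambda$, the acceptance rate is symmetric and convex in $\bbeta$, hence Schur-convex. The extremal cases in Theorem~\ref{thm:main} suggest that $\hat\alpha$ is Schur-convex too. This strengthening is false.

\begin{proposition}\label{prop:notschur}
For all sufficiently large $d$, the function $\hat\alpha$ is not Schur-convex on $(0,\infty)^d$.
\end{proposition}

In the example behind this result, separating two equal dominant eigenvalues increases $\hat\lambda$ so much that the optimal rate falls. The proof of Theorem~\ref{thm:main} shows that this cannot happen when the eigenvalues being separated are the largest and the smallest positive one.

\section{Consequences for tuning}

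We first consider the choice of $\bM$, and then the choice of the norm in which jumps are measured.

\subsection{Covariance matching}\label{sec:matching}

\citet{SG} recommend the inverse Fisher information as proposal covariance. Under their criterion, no other Gaussian proposal does as well.

\begin{theorem}\label{thm:schur}
In the setting of Theorem~\ref{thm:main}, if $\bbeta$ majorizes $\bbeta'$ and is not a permutation of it, then $\hat E(\bbeta)<\hat E(\bbeta')$. Consequently,
\[
 E_1\le\hat E(\bbeta)\le E_d ,
\]
with equality on the right if and only if $\bM\bM^T\propto\I^{-1}$. The sequence $E_d$ increases strictly from $E_1\approx0.744$ to $E_\infty\approx1.326$.
\end{theorem}

The theorem also quantifies a limitation of the criterion. However poor $\bM$ is, replacing it by the best matrix multiplies the optimal ESJD by less than $E_\infty/E_1<1.8$. This ESJD adds up progress over all directions, so it cannot reveal that some of them are explored very slowly.

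\subsection{Other norms}\label{sec:norms}

It is therefore natural to ask which bounds survive when particular directions matter. Let
\[
 \mathbf V(\lambda)=\E\big[(\bZ_1-\bZ_0)(\bZ_1-\bZ_0)^T\big].
\]

\begin{theorem}\label{thm:norms}
In the setting of Theorem~\ref{thm:main}, let $\bM$ be invertible. If $\acc(\lambda)>\alpha_1$, then the derivative $\mathbf V'(\lambda)$ is positive definite. Hence, for every nonzero positive semi-definite matrix $\mathbf G$, every maximizer of $\lambda\mapsto\E[(\bZ_1-\bZ_0)^T\mathbf G(\bZ_1-\bZ_0)]$ has acceptance rate at most $\alpha_1$.
\end{theorem}

When the acceptance rate exceeds $\alpha_1$, a slightly larger scale thus reduces the lag-one autocorrelation of all nonzero linear functions at once.

No positive lower bound holds in this generality, because of the ridge effect described by \citet{BRTP}. For a short verification, take $d=2$, $\bM=\mathbf G=\mathbf 1$ and $\I=\mathrm{diag}(1,\kappa^2)$ with $\kappa\ge1$. The event $\{1\le|\epsilon_1|\le2,\ |\epsilon_2|\le1/\kappa\}$ shows that the Euclidean ESJD at $\lambda=1$ is at least $c/\kappa$, for an absolute constant $c>0$. This ESJD never exceeds $2\lambda^2$, so any maximizer has $\lambda^2\ge c/(2\kappa)$. Its acceptance rate is at most $(2/\pi)\arctan\{2/(\lambda\kappa)\}=O(\kappa^{-1/2})$.

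\section{Posterior distributions}\label{sec:posterior}

We now return to the algorithm with target $\pi_n$. Let $\hat\btheta_n$ be an estimator and $\tilde\pi_n$ the posterior density of $\sqrt n(\btheta-\hat\btheta_n)$. Let $\varphi$ be the density of $N(\mathbf 0,\I^{-1})$. Limits in this section are in probability under the law of the data.

\citet[Theorem 1]{SG} prove convergence of the acceptance rate, and of the ESJD under covariance matching, at each fixed $\lambda$. Convergence of maximizers requires some control of very long jumps, so we add second moments to their first assumption.

\begin{assumption}[Bernstein--von Mises theorem with second moments]\label{ass:bvm}
$\int(1+\|\bz\|^2)\,|\tilde\pi_n(\bz)-\varphi(\bz)|\,\dd\bz\to0$.
\end{assumption}

\begin{assumption}[Proposal and norm]\label{ass:prop}
$\bM_n\bM_n^T\to\bM\bM^T$ with $\bM$ invertible, and jumps are measured in the norm of a positive definite matrix $\I_n\to\I$.
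\end{assumption}

\begin{corollary}\label{cor:posterior}
Let $d$ be fixed and let Assumptions~\ref{ass:bvm} and~\ref{ass:prop} hold. With probability tending to one, the stationary ESJD of the algorithm with target $\pi_n$ attains its maximum over $\lambda\in(0,\infty)$. Any measurable choice of maximizer converges to $\hat\lambda$, and its acceptance rate converges to $\hat\alpha(\bbeta)\in[\alpha_d,\alpha_1]$.
\end{corollary}

The normal location model with known covariance $\I^{-1}$ and a flat prior has $\tilde\pi_n=\varphi$ when $\hat\btheta_n$ is the sample mean. The example of Section~\ref{sec:range} therefore shows that the corollary is sharp as well.

\section{Discussion}

In the Gaussian large-sample limit, and for the ESJD in the Fisher-information norm, the familiar values $0.234$ and $0.44$ are the infimum and the maximum of all optimal acceptance rates. The dimension-dependent values of \citet{SG} are the best possible lower bounds. No upper bound below $\alpha_1$ is available in any dimension without information on $\bM^T\I\bM$.

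Our results concern one-step criteria at stationarity and Gaussian increments. They do not locate the maximizer of the effective sample size or of the spectral gap. It would be interesting to know whether $\alpha_1$ bounds the optimal rate for the spectral gap.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

For $u>0$, let $F(u)=2\Phi(-\sqrt u)$ and $f(u)=-F'(u)=e^{-u/2}/\sqrt{2\pi u}$, and put $h(u)=uF(u)-u^2f(u)$. With $\bx=\lambda^2\bbeta/4$ and $X=\sum_kx_k\epsilon_k^2$, define
\[
 A=\E F(X),\qquad J=\E[XF(X)],\qquad H=\E h(X),\qquad p_j=\E[X^jf(X)]\quad(j=1,2,3).
\]
Then $\acc=A$ and $\esjd=4J$. These functions of $\bx$ are continuous, and smooth in the positive coordinates. Zero coordinates play no role and are discarded whenever $\bx$ is fixed. Let $D=\sum_kx_k\partial_k$ be the derivative with respect to $\log\lambda^2$, and put $P=p_2/p_1$ and $Q=p_3/p_2$. Differentiation gives
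\begin{equation}\label{eq:D}
 DA=-p_1,\qquad DJ=H=J-p_2,\qquad Dp_1=\tfrac12p_1(1-P),\qquad Dp_2=\tfrac12p_2(3-Q).
\end{equation}
We call $\bx$ \emph{critical} if $H(\bx)=0$.

Let $y_k=x_k/(1+x_k)$, so that $Dy_k=y_k(1-y_k)$. Weighting the law of $\beps$ by $e^{-X/2}$ gives $X$ the law of
\[
 W=\sum_ky_k\epsilon_k^2 .
\]
Hence $P=\E W^{3/2}/\E W^{1/2}$ and $Q=\E W^{5/2}/\E W^{3/2}$. A further weight $\epsilon_i^2$ turns the $i$th $\chi^2_1$ variable into a $\chi^2_3$ variable. For $i\ne j$, we write $W_{ij}$ for the result of doing this at both $i$ and $j$. It is a quadratic form like $W$, with two extra coefficients equal to $y_i$ and two equal to $y_j$.

Consider a general form $V=\sum_{k=1}^Nc_k\epsilon_k^2$ with all $c_k>0$. Gaussian integration by parts gives
\begin{align}
 \E[\epsilon_k^2g(V)]&=\E g(V)+2c_k\E[\epsilon_k^2g'(V)],\label{eq:ibp}\\
 \E[(\epsilon_k^2-\epsilon_l^2)g(V)]&=2(c_k-c_l)\,\E[\epsilon_k^2\epsilon_l^2g'(V)].\label{eq:pair}
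\end{align}
To obtain \eqref{eq:pair}, expand $\E[\epsilon_k^2\epsilon_l^2g(V)]$ once in $\epsilon_k$ and once in $\epsilon_l$. This is the identity mentioned in the introduction. For the functions $g$ used below, a singularity at zero is handled by replacing $V$ with $V+\delta$ and letting $\delta\downarrow0$, using $c_k\epsilon_k^2\le V$ for domination.

Let $S_1=\sum_kc_k$ and $S_2=\sum_kc_k^2$. For $r>-N/2$, define
\[
 R_r=\frac{\E V^{r+1}}{\E V^r},\qquad
 \nu_r(k)=\frac{\E[c_k\epsilon_k^2V^{r-1}]}{\E V^r},\qquad
 \Delta_r=\sum_{k<l}c_kc_l(c_k-c_l)^2\,\frac{\E[\epsilon_k^2\epsilon_l^2V^{r-2}]}{\E V^r}.
\]
Then $\nu_r$ is a probability vector. Let $a_r$ and $v_r$ be the mean and the variance of $c_k$ when $k\sim\nu_r$.

\begin{lemma}\label{lem:moments}
If all the $c_k$ lie in $[c_-,c_+]$ and $r>-N/2$, then
\begin{gather}
 R_r=S_1+2ra_r,\qquad R_r\,a_{r+1}=S_2+2r(a_r^2+v_r),\label{eq:rec}\\
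 S_2-S_1a_r=2(1-r)\Delta_r,\qquad 0\le\Delta_r\le v_r\le(c_+-a_r)(a_r-c_-).\label{eq:delta}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:ibp}, $R_r\nu_{r+1}(k)=c_k\{1+2r\nu_r(k)\}$. Summing over $k$ with weights $1$, and then with weights $c_k$, gives \eqref{eq:rec}. Next,
\[
 S_2-S_1a_r=\sum_{k,l}c_l(c_l-c_k)\nu_r(k)
 =\sum_{k<l}c_kc_l(c_l-c_k)\frac{\E[(\epsilon_k^2-\epsilon_l^2)V^{r-1}]}{\E V^r},
\]
which equals $2(1-r)\Delta_r$ by \eqref{eq:pair}. Now weight the law of $\beps$ by $V^r$ and, given $\beps$, draw $k$ with probability $c_k\epsilon_k^2/V$. Then $k\sim\nu_r$, and $\Delta_r$ is the expected conditional variance of $c_k$. Thus $0\le\Delta_r\le v_r$. The last inequality follows by averaging $(c_+-c_k)(c_k-c_-)\ge0$.
\end{proof}

For $V=W$ we write $s=S_1$, $s_2=S_2$, $a=a_{1/2}$, $v=v_{1/2}$ and $\Delta=\Delta_{1/2}$, and we set
\[
 T=s+\tfrac32a .
\]
Note that $0<a\le\max_ky_k\le s$. Lemma~\ref{lem:moments} gives
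\begin{equation}\label{eq:PQ}
 P=s+a,\qquad s_2=sa+\Delta,\qquad a_{3/2}=a+\frac{\Delta+v}{P},\qquad Q=s+3a_{3/2}.
\end{equation}

\begin{lemma}\label{lem:basic}
We have $4v\le s_2\le\frac43sa$, $Q<2T$, and
\begin{equation}\label{eq:reverse}
 v\le\Delta\Big(1+\frac as+2\sqrt{\frac{8a}{3s}}\,\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $y=\max_ky_k$. Then $4v\le4a(y-a)\le y^2\le s_2\le sa+v$. Hence $v\le sa/3$ and $s_2\le\frac43sa$.

By \eqref{eq:PQ}, $2T-Q\ge s-6v/P$. If $a<s$, then $6v/P\le2sa/(s+a)<s$. If $a=s$, then $a=y$ and $v=0$. In both cases $Q<2T$.

Finally, \eqref{eq:delta} and \eqref{eq:PQ} give $P\Delta_{3/2}=P(sa_{3/2}-s_2)=sv-a\Delta$. Since $W_{kl}$ and $W_{kl}^{-3/2}$ are negatively correlated, $\E W_{kl}^{-1/2}\le\E W_{kl}\,\E W_{kl}^{-3/2}$. Moreover,
\begin{equation}\label{eq:mean}
 \E W_{kl}=s+2y_k+2y_l\le s+2\sqrt{2s_2}\le s+2\sqrt{8sa/3}.
\end{equation}
Comparing the definitions of $\Delta_{3/2}$ and $\Delta_{1/2}$ term by term yields $P\Delta_{3/2}\le(s+2\sqrt{8sa/3})\Delta$, and \eqref{eq:reverse} follows.
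\end{proof}

\subsection{Location of the critical points}

\begin{lemma}\label{lem:barrier}
If $T(\bx)>3/2$, then $H(\bx)<0$.
\end{lemma}

\begin{proof}
Put $\bar J=2p_2/(T+\frac12)$. We show that $J\le\bar J$ whenever $T>3/2$. This suffices, because then $\bar J<p_2$ and $H=J-p_2$.

\emph{Step 1: the region $T>3/2$ is preserved when the scale increases.}
From \eqref{eq:D} and \eqref{eq:PQ},
\[
 Ds=s(1-a)-\Delta,\qquad DP=P\big\{1-\tfrac12(Q-P)\big\}=P(1-a)-\tfrac32(\Delta+v).
\]
Since $T=\frac32P-\frac12s$, we get
\begin{equation}\label{eq:DT}
 DT=T(1-a)-\tfrac74\Delta-\tfrac94v .
\end{equation}
Where $T=3/2$ we have $T(1-a)=s$, so $DT\ge s-4v\ge s-s_2>0$. Thus $T(\bx)>3/2$ implies $T(t\bx)>3/2$ for all $t\ge1$.

\emph{Step 2: if $T>3/2$ and $a<1/7$, then $J<\bar J$.}
We have
\[
 \E\frac1{u+\epsilon_1^2}=\frac12\int_0^\infty\frac{e^{-tu/2}}{\sqrt{1+t}}\,\dd t=\frac{F(u)}{2uf(u)} .
\]
Call this quantity $1/\Lambda(u)$. Then $\Lambda'(u)=\Lambda(u)^2\,\E(u+\epsilon_1^2)^{-2}\ge1$. It follows that $h$ changes sign once, from positive to negative, at the point $u_\infty=\ell_\infty^2/4$, and that $\Lambda(u_\infty)=2$. Here $u_\infty\approx1.4175<10/7$.

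The function $F(u)/f(u)=2\E[u/(u+\epsilon_1^2)]$ is concave. Jensen's inequality under the weight $Xf(X)$ gives
\[
 J\le p_1F(P)/f(P)=2p_2/\Lambda(P).
\]
Now $P=T-a/2>10/7$, so $\Lambda(P)\ge2+P-u_\infty>P+\frac47>T+\frac12$. This proves the claim.

\emph{Step 3: if $T>3/2$ and $a\ge1/7$, then $\bar J-D\bar J\ge p_2$.}
By \eqref{eq:D},
\[
 \bar J-D\bar J-p_2=\frac{p_2}{(T+\frac12)^2}\Big\{2DT-(T+\tfrac12)(T+\tfrac32-Q)\Big\}.
\]
By \eqref{eq:PQ} and \eqref{eq:DT}, the expression in braces, multiplied by $2P$, equals
\[
 P(1-a)(T-\tfrac32)-3v(s-1)+\Delta(3+2a-s).
\]
This is positive if $v=0$. Otherwise, let $\tau=\Delta/v\in(0,1]$. Since all $y_k<1$, we have $a<1$ and $v\le a(1-a)$. It is therefore enough to show that
\[
 \Psi:=\frac Pa\,(T-\tfrac32)-3(s-1)+\tau(3+2a-s)\ge0 .
\]
This is clear for $s\le1$. Three cases remain.
\begin{itemize}
\item Let $s\ge3/2$. Then $P/a\ge5/2$, so $(P/a)(T-\frac32)\ge\frac52(s-\frac32)+\frac32s$. Hence $\Psi\ge s-\frac34+\tau(3-s)>0$.

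\item Let $1<s<3/2$ and $a\ge1/3$. Write $T-\frac32=(s-1)+\frac32(a-\frac13)$. If $a\le1/2$, then $P/a\ge3$ and $T-\frac32\ge s-1$. If $a>1/2$, then $P/a\ge2$ and $T-\frac32\ge\frac32(s-1)$. Either way, $\Psi\ge0$.

\item Let $1<s<3/2$ and $1/7\le a<1/3$. Put $s_0=\frac32(1-a)$, so that $T-\frac32=s-s_0>0$. As $P/a\ge4$ and $\tau\le1$,
\[
 \Psi\ge-3(s_0-1)+\tau(3+2a-s_0)=\tfrac12\{\tau(3+7a)-(3-9a)\}.
\]
Let $u=a/(1-a)\in[\frac16,\frac12)$. Then $a/s\le\frac23u$, and \eqref{eq:reverse} gives
\[
 \frac1\tau\le1+\tfrac23u+\tfrac83\sqrt u\le1+8u\le1+\frac{16u}{3-6u}=\frac{3+7a}{3-9a}.
\]
Thus $\Psi\ge0$.
\end{itemize}

\emph{Step 4: comparison.}
Fix $\bx$ with $T(\bx)>3/2$, and let $B(t)=\{J(t\bx)-\bar J(t\bx)\}/t$ for $t\ge1$. By \eqref{eq:D}, $t^2B'(t)$ is the value of $\bar J-D\bar J-p_2$ at $t\bx$. Steps 1--3 show that $B'(t)\ge0$ whenever $B(t)>0$. If $B(1)$ were positive, we would have $B(t)\ge B(1)$ for all $t\ge1$. This is impossible because $J$ is bounded. Hence $J(\bx)\le\bar J(\bx)$.
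\end{proof}

\subsection{The main inequality}

For distinct indices $i,j$ with positive coefficients, let
\[
 \xi=\frac{\E W_{ij}^{-3/2}}{\E W_{ij}^{-1/2}},\qquad
 m_1=\frac{\E W_{ij}^{1/2}}{\E W_{ij}^{-1/2}},\qquad
 m_2=\frac{\E W_{ij}^{3/2}}{\E W_{ij}^{-1/2}},
\]
and
\[
 \G_{ij}=P(3-Q)(1+\xi)+9-8m_1+m_2 .
\]
We show in \eqref{eq:variation} that the sign of $\G_{ij}$ determines how $\hat\alpha$ responds when $\beta_i$ and $\beta_j$ are moved apart.

\begin{lemma}\label{lem:key}
If $N\ge2$, $y_1\ge\dots\ge y_N>0$ and $T\le3/2$, then $\G_{1N}>0$.
\end{lemma}

\begin{proof}
We assume that $T=3/2$ until the last step. Then $sa\le3/8$, so Lemma~\ref{lem:basic} gives $y_1^2\le s_2\le1/2$ and $Q<3$. Put
\begin{gather*}
 \Sigma=y_1+y_N,\qquad \Pi=y_1y_N,\qquad b=s-\Sigma,\qquad z=\Sigma-a,\qquad w=s-a=z+b,\\
 U=\sum_{1<k<N}y_k(\Sigma-y_k),\qquad C=3\Pi+U=s\Sigma-s_2+\Pi,\qquad L=3-s-3\Sigma .
\end{gather*}
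Here $z>0$, $b\ge0$ and $0\le U\le y_1b$. The coefficients of $W$ and of $W_{1N}$ lie in $[y_N,y_1]$. For both forms, \eqref{eq:delta} therefore gives
\begin{equation}\label{eq:second}
 a_r^2+\Delta_r\le a_r^2+v_r\le\Sigma a_r-\Pi .
\end{equation}

\emph{Step 1: bounds for $W$.}
By \eqref{eq:second}, $s_2=sa+\Delta\le sa+az-\Pi$. Since $s_2=s\Sigma-2\Pi-U$, we obtain
\begin{equation}\label{eq:zw}
 zw\le\Pi+U\le y_1(s-y_1)\le s^2/4 .
\end{equation}
Also, $Pa\le Pa_{3/2}=s_2+a^2+v\le P\Sigma-C$. Hence
\begin{equation}\label{eq:CP}
 C\le Pz,\qquad P(3-Q)\ge PL+3C .
\end{equation}

\emph{Step 2: bounds for $W_{1N}$.}
Primes mark the quantities of Lemma~\ref{lem:moments} for this form, which has at least six coefficients. We have $S_1'=s+2\Sigma$ and $S_2'=S_1'\Sigma-C-3\Pi$. Moreover, $R'_{-3/2}=1/\xi$, $R'_{-1/2}=m_1$ and $R'_{1/2}=m_2/m_1$. Let $\omega=\Sigma-a'_{-1/2}>0$, so that $m_1=s+\Sigma+\omega$.

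Applying \eqref{eq:rec} and \eqref{eq:second} with $r=-\frac12$ and with $r=-\frac32$ gives
\[
 m_1a'_{1/2}\ge\Sigma m_1-C-2\Pi,\qquad a'_{-1/2}/\xi\ge\Sigma/\xi-C .
\]
Applying \eqref{eq:delta} with $r=-\frac12$ gives $S_2'-S_1'(\Sigma-\omega)\le3\{(\Sigma-\omega)\omega-\Pi\}$. These three inequalities can be rewritten as
\begin{equation}\label{eq:three}
 m_2\ge(3-L)m_1-C-2\Pi,\qquad \xi\ge\omega/C,\qquad C\ge\omega(b+3\omega).
\end{equation}

\emph{Step 3: reduction to the variables $w$ and $z$.}
Use $Q<3$, \eqref{eq:CP}, \eqref{eq:three} and $s+\Sigma=P+z$, and then $C-2\Pi=\Pi+U\ge zw$. This yields
\begin{align}
 \G_{1N}&\ge(PL+3C)(1+\omega/C)+9-(5+L)(P+z+\omega)-C-2\Pi\notag\\
 &\ge q+C-(2+L)\omega+PL\,\omega/C,\label{eq:Glower}
\end{align}
where $q=9-5P-(5+L-w)z$. Since $T=3/2$,
\[
 a=\frac{3-2w}5,\qquad s=\frac{3(1+w)}5,\qquad P=\frac{6+w}5,\qquad L=s-3z,
\]
and so
\[
 q=3-w-\tfrac{28}5z+\tfrac25wz+3z^2 .
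\]
We have $0<z\le w<3/2$. By \eqref{eq:zw}, $z\le s/2$ and $z\le\psi(w):=9(1+w)^2/(100w)$. The function $\psi$ is convex, with
\[
 \psi(\tfrac37)=\tfrac37,\qquad\psi(\tfrac23)=\psi(\tfrac32)=\tfrac38,\qquad\psi(\tfrac9{11})=\tfrac4{11}.
\]
In particular, $z\le\min\{w,\psi(w)\}\le3/7$.

\emph{Step 4: the case $L\ge0$.}
If $w\le2/3$, then $z\le s/3\le1/3$. Otherwise $z\le\psi(w)\le3/8$. Thus $z\le3/8$, and $P/C\ge2$ by \eqref{eq:CP}. From \eqref{eq:three} and \eqref{eq:Glower},
\[
 \G_{1N}\ge q+3\omega^2-(2-L-b)\omega\ge q-\tfrac1{12}\big(\tfrac75-\tfrac85w+4z\big)_+^2 .
\]
The right-hand side decreases in $z$ on $[0,\frac38]$. At $z=3/8$ it equals
\[
 \tfrac{423}{320}-\tfrac{17}{20}w-\tfrac1{12}\big(\tfrac{29}{10}-\tfrac85w\big)^2 .
\]
This is concave in $w$. It exceeds $0.6$ at $w=0$ and equals $\frac3{64}-\frac1{48}>0$ at $w=3/2$. Hence $\G_{1N}>0$.

\emph{Step 5: the case $L<0$.}
Now $y_1\le s<3z$, so $U\le3zb$. By \eqref{eq:zw},
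\[
 C=3(\Pi+U)-2U\ge3z(z-b),\qquad C\ge\Pi+U\ge z(z+b).
\]
Averaging with weights $\frac49$ and $\frac59$ gives $3C\ge\frac{17}3z^2-\frac73zb$. By \eqref{eq:three}, the number $R=C/\omega$ satisfies $R>b$ and
\[
 R(R-b)\ge3C>\tfrac73z\big(\tfrac73z-b\big).
\]
Therefore $R\ge\frac73z$. Using $z\le3/7$, $s\ge2z$ and $P\ge6/5$, we get
\[
 \frac{P|L|\omega}C\le\frac37P\Big(1-\frac{s-2z}z\Big)\le\frac37P-\frac65(s-2z).
\]
Also, $C-(2+L)\omega\ge-(2+L-b)^2/12$ by \eqref{eq:three}. So \eqref{eq:Glower} gives
\[
 \G_{1N}\ge q-\tfrac1{12}\big(\tfrac{13}5-\tfrac25w-2z\big)^2-\tfrac37P+\tfrac65(s-2z).
\]
Write $w=\frac37+\delta$ and $z=\frac37-\gamma$, with $\gamma\ge0$. The right-hand side is then exactly
\begin{equation}\label{eq:poly}
 \tfrac{23}{588}+\big\{\tfrac{71}{15}\gamma-\tfrac{47}{525}\delta\big\}
 +\big\{3\gamma^2-\tfrac25\gamma\delta-\tfrac1{12}(2\gamma-\tfrac25\delta)^2\big\}.
\end{equation}
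From $z>s/3$ and \eqref{eq:zw} we get $w<3s/4$, that is, $w<9/11$. The chord of $\psi$ over $[\frac37,\frac9{11}]$ has slope $-1/6$, so $\delta\le6\gamma$. From $z\le w$ we get $\delta\ge-\gamma$. The first bracket in \eqref{eq:poly} is thus nonnegative, and the second is at least $(3-\frac{12}5-\frac{12}{25})\gamma^2\ge0$. Hence $\G_{1N}\ge23/588$.

\emph{Step 6: the case $T<3/2$.}
The quantity $T$ is homogeneous of degree one in the coefficients. It suffices to multiply coefficients with $T=3/2$ by some $\kappa\in(0,1]$. This changes $\G_{1N}$ into
\[
 \G(\kappa)=(9+3P\xi)+(3P-PQ\xi-8m_1)\kappa+(m_2-PQ)\kappa^2 ,
\]
where $P,Q,\xi,m_1,m_2$ are evaluated at $\kappa=1$. There we have $S_1'=(9-w)/5+2z\le\frac95(1+z)\le\frac{18}7$ and $y_1<\frac34$. By \eqref{eq:rec}, $m_2\le S_1'(S_1'+y_1)<9$. It follows that $\G(\kappa)/\kappa$ decreases on $(0,1]$, and so $\G(\kappa)\ge\kappa\,\G(1)>0$.
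\end{proof}

\subsection{Proofs of the results in the main text}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Result (i).} The function $t\mapsto J(t\bbeta)$ is positive and tends to zero at $0$ and at $\infty$, so it has a maximizer. At any critical point, Lemmas~\ref{lem:basic} and~\ref{lem:barrier} give $Q<2T\le3$. By \eqref{eq:D},
\begin{equation}\label{eq:DH}
 DH=-\tfrac12p_2(3-Q)<0
\end{equation}
there. Every zero of $t\mapsto H(t\bbeta)$ is thus a strict downward crossing, and there is exactly one, say $\hat t(\bbeta)$. Continuity of $H$ implies continuity of $\hat t$. By the implicit function theorem, $\hat t$ is smooth in the positive coordinates of $\bbeta$.

\emph{Result (ii).} By scale invariance, derivatives can be computed at a critical point $\bbeta=\bx$. Let $x_i>x_j>0$ and $\partial=\partial_i-\partial_j$. By \eqref{eq:pair},
\[
 \partial\,\E g(X)=2(x_i-x_j)\,\E[\epsilon_i^2\epsilon_j^2g''(X)]
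\]
whenever $g(u)$, $ug'(u)$ and $u^2g''(u)$ are bounded. We apply this with
\[
 F''=\tfrac12(1+u^{-1})f,\qquad (uF)''=\tfrac12(u-3)f,\qquad h''=\tfrac14(8u-9-u^2)f .
\]
Under the weight $\epsilon_i^2\epsilon_j^2f(X)$, the means of $X^{-1}$, $X$ and $X^2$ are $\xi$, $m_1$ and $m_2$. Writing $\Gamma=(x_i-x_j)\E[\epsilon_i^2\epsilon_j^2f(X)]>0$, we obtain
\[
 \partial A=\Gamma(1+\xi),\qquad\partial J=\Gamma(m_1-3),\qquad\partial H=\tfrac12\Gamma(8m_1-9-m_2).
\]
Since $\partial\log\hat t=-\partial H/DH$, equations \eqref{eq:D} and \eqref{eq:DH} give
\begin{equation}\label{eq:variation}
 \partial\hat\alpha=\partial A-p_1\,\partial\log\hat t=\frac{\Gamma\,\G_{ij}}{P(3-Q)},
 \qquad \partial\hat E=4\Gamma(m_1-3).
\end{equation}
By Lemmas~\ref{lem:barrier} and~\ref{lem:key}, we conclude that $(\partial_i-\partial_j)\hat\alpha>0$ whenever $\beta_i$ is a largest coordinate, $\beta_j$ is a smallest positive one, and $\beta_i>\beta_j$.

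The continuous function $\hat\alpha$ attains its extrema on the simplex $\{\bbeta\ge0:\sum_k\beta_k=1\}$. Suppose that the coordinates of $\bbeta$ are not all equal. Lower all its largest coordinates at a common rate, and raise all its smallest ones, which may be zero, at a common rate, keeping the sum fixed. At small positive times, these two groups are the largest and the smallest positive coordinates. The derivative of $\hat\alpha$ along the path is then a negative multiple of a sum of terms $(\partial_i-\partial_j)\hat\alpha>0$. By continuity at time zero, $\bbeta$ is not a minimizer. The centre of the simplex is thus the only minimizer.

Suppose next that $\bbeta$ has at least two positive coordinates. Moving mass from a smallest positive coordinate to another coordinate which is largest strictly increases $\hat\alpha$. The maximizers are thus the vertices, where $\hat\alpha=\alpha_1$.

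\emph{Result (iii).} Applying (ii) to $(1,\dots,1,0)\in\R^{d+1}$ gives $\alpha_d>\alpha_{d+1}$. At $\bx=(u/d,\dots,u/d)$, the law of large numbers gives $H\to h(u)$ as $d\to\infty$. This limit is positive for $u<u_\infty$ and negative for $u>u_\infty$. The critical value of $u$ therefore tends to $u_\infty$, and $\alpha_d\to F(u_\infty)=\alpha_\infty$. In the same way, $E_d\to4u_\infty F(u_\infty)=E_\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:notschur}]
Let $\bx=(\frac12,\frac12,b/N,\dots,b/N)\in\R^{N+2}$. As $N\to\infty$, $X$ converges in law to $b$ plus a standard exponential variable. For $b=1/2$, integration by parts shows that $H$ tends to
\[
 \tfrac32F(\tfrac12)-\tfrac53\sqrt{e/3}\,\big\{F(\tfrac32)+\tfrac32f(\tfrac32)\big\}>0 ,
\]
the two terms being $0.7192\ldots$ and $0.7162\ldots$. For $b=1$ and $N>5$ we have $T>s>3/2$, so $H<0$. For large $N$, the vector $\bx$ is therefore critical for some $b_N\in(\frac12,1)$.

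We claim that $\G_{12}<0$ at this point when $N$ is large. The same then holds at nearby critical points. By \eqref{eq:variation}, moving the first two coordinates slightly apart lowers $\hat\alpha$, which proves the proposition.

It suffices to prove the claim along any subsequence on which $b_N\to b\in[\frac12,1]$. Then $W$ and $W_{12}$ converge in law to $\frac13\chi^2_2+b$ and $\frac13\chi^2_6+b$. Their positive moments converge. So do the moments of $W_{12}$ of order at least $-5/2$, since $W_{12}\ge\frac13\chi^2_6$. In the limit $a_r^2+v_r=a_r/3$ and $S_2=(S_1-b)/3$, so \eqref{eq:rec} becomes
\[
 R_{r+1}=S_1+\tfrac23(r+1)(1-b/R_r).
\]

For $W$, this gives $Q=b+\frac53-b/P$. Also $P\le s+s_2/s\le b+\frac67$. Hence
\[
 P(3-Q)\le(b+\tfrac67)(\tfrac43-b)+b=\tfrac87+\tfrac{31}{21}b-b^2<1.69 .
\]
For $W_{12}$, the Cauchy--Schwarz inequality gives $R_{-5/2}\le R_{-3/2}=1/\xi$. Thus $1/\xi\ge1+b+b\xi$, which forces $\xi\le4/7$. Furthermore, $1/\xi\le S_1=b+2$, so
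\[
 m_1=b+\tfrac53+\tfrac13b\xi\ge b+\tfrac{26}{15},\qquad m_2=(b+\tfrac73)m_1-\tfrac13b .
\]
It follows that
\[
 8m_1-m_2-9\ge(b+\tfrac{26}{15})(\tfrac{17}3-b)+\tfrac13b-9>2.7 ,
\]
because the middle expression increases on $[\frac12,1]$ and equals $487/180$ at $b=\frac12$. The limit of $\G_{12}$ is thus less than $1.69\times\frac{11}7-2.7<0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:schur}]
At a critical point, $a\le1-\frac23s$ by Lemma~\ref{lem:barrier}. For any two positive coordinates, \eqref{eq:rec} and \eqref{eq:mean} give
\[
 m_1\le\E W_{ij}\le s+\tfrac83\sqrt{s(\tfrac32-s)}\le\tfrac14(3+\sqrt{73})<3 .
\]
By \eqref{eq:variation}, $(\partial_i-\partial_j)\hat E<0$ whenever $\beta_i>\beta_j>0$. Moving two unequal coordinates towards each other at fixed sum thus strictly increases $\hat E$. By continuity, this includes the case where one of them starts at zero. Up to a permutation, any vector majorized by $\bbeta$ is reached by finitely many such moves \citep[Lemma 2.B.1]{MOA}. This proves the first assertion. The others follow by comparing $\bbeta$ with the vertices and the centre of the simplex, by considering $(1,\dots,1,0)\in\R^{d+1}$, and from the limit $E_d\to E_\infty$ established above.
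\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norms}]
Write $\bM^T\I\bM=\mathbf O\,\mathrm{diag}(\bbeta)\,\mathbf O^T$ with $\mathbf O$ orthogonal. By symmetry under sign changes,
\[
 \mathbf V(\lambda)=\bM\mathbf O\;\mathrm{diag}\big(\lambda^2\E[\epsilon_k^2F(X)]\big)\;\mathbf O^T\bM^T .
\]
The derivative of the $k$th diagonal entry with respect to $\lambda^2$ is $\E[\epsilon_k^2\{F(X)-Xf(X)\}]$. This is a positive multiple of $\E\zeta(y_k\chi^2_3+Y)$, where $Y=\sum_{l\ne k}y_l\epsilon_l^2$ is independent of $\chi^2_3$ and
\[
 \zeta(u)=2\mu(u)-\sqrt u,\qquad \mu(u)=\int_0^\infty e^{-t\sqrt u-t^2/2}\,\dd t .
\]
We assume that $\E\zeta(y_k\chi^2_3+Y)\le0$ for some $k$, and show that $A\le\alpha_1$. Put $b=\E Y$.

Let $y_*$ be the critical value of $y_1$ when $d=1$. Direct integration shows that $H$ then has the sign of $\arccos\sqrt{y_1}-(2-y_1)\sqrt{y_1(1-y_1)}$, whence $0.59<y_*<0.6$. Let $V=y_*\chi^2_3$ and $c=\E V^{-1/2}$. Then $\E V^{1/2}=2y_*c$, and $\E\zeta(V)=0$ gives $\E\mu(V)=y_*c$. We have $2\mu'(u)=\mu(u)-u^{-1/2}$ and, by \eqref{eq:ibp},
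\[
 \E[V\mu(V)]=3y_*\E\mu(V)+2y_*\E[V\mu'(V)] .
\]
Hence $\E[V\mu(V)]=y_*^2c/(1-y_*)$. Since $\zeta'(u)=\mu(u)-\frac32u^{-1/2}$,
\[
 \E\zeta'(V)=-c\big(\tfrac32-y_*\big),\qquad \E[\chi^2_3\,\zeta'(V)]=-c\,\frac{3-4y_*}{1-y_*}.
\]
The function $\zeta$ is convex, so its tangent at $V$ gives
\[
 0\ge\E\zeta(y_k\chi^2_3+Y)\ge c\,\Big\{\frac{3-4y_*}{1-y_*}(y_*-y_k)-\big(\tfrac32-y_*\big)b\Big\}.
\]
As $y_*\le3/5$, we have $(3-4y_*)/(1-y_*)\ge\frac53(\frac32-y_*)$. Therefore
\begin{equation}\label{eq:halfplane}
 y_k+\tfrac35b\ge y_* .
\end{equation}

We next use the representation $F(u)=\pi^{-1}\int_{\R}e^{-(1+t^2)u/2}(1+t^2)^{-1}\dd t$ of \citet{Craig}, which can be checked by differentiation. It gives
\[
 A=\frac1\pi\int_{\R}\prod_l\Big(\frac{1-y_l}{1+t^2y_l}\Big)^{1/2}\frac{\dd t}{1+t^2}
 \le\sqrt{1-y_k}\;e^{-b/2}K(y_k,b),
\]
where
\[
 K(y,b)=\frac1\pi\int_{\R}\frac{\dd t}{(1+t^2)\sqrt{(1+yt^2)(1+bt^2)}} .
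\]
The function $K$ is symmetric, decreasing in each argument and log-convex. For $0\le y<1$,
\[
 K(y,0)=\frac{2\arccos\sqrt y}{\pi\sqrt{1-y}},\qquad K(y,y)=\frac1{1+\sqrt y}.
\]
The bound on $A$ decreases in $y_k$ and in $b$, and it equals $\alpha_1$ at $(y_*,0)$. By \eqref{eq:halfplane}, it suffices to examine it on the segment $y_k=y_*-\frac35b$, $0\le b\le b_1:=\frac53y_*$. Write $K_*(b)=K(y_*-\frac35b,b)$. On this segment, the bound divided by $\alpha_1$ is at most
\begin{equation}\label{eq:ratio}
 \sqrt{(1+\tfrac32b)e^{-b}}\;\frac{K_*(b)}{K_*(0)} .
\end{equation}
The square root is at most $\min\{e^{b/4},1.04\}$. With $b_0=\frac58y_*\in(0.36,0.375)$, we have
\[
 K_*(0)\ge K(0.6,0)>0.689,\qquad K_*(b_0)=K(b_0,b_0)<0.625,\qquad K_*(b_1)\le K(0.98,0)<0.64 .
\]
Since $e^{b_0/4}<1.1$ and $1.1\times0.625<0.689$, log-convexity gives $e^{b/4}K_*(b)\le K_*(0)$ on $[0,b_0]$. On $[b_0,b_1]$, it gives $1.04\,K_*(b)<1.04\times0.64<K_*(0)$. Thus \eqref{eq:ratio} is at most one, and $A\le\alpha_1$.

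The second assertion follows because the function being maximized has derivative $\mathrm{tr}\{\mathbf G\mathbf V'(\lambda)\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:posterior}]
By passing to subsequences, we may assume that the convergences in Assumptions~\ref{ass:bvm} and~\ref{ass:prop} hold almost surely, and argue pathwise. For the standardized chain, the mean acceptance probability of an increment $\bv$ is
\[
 o_n(\bv)=\int\min\{\tilde\pi_n(\bz),\tilde\pi_n(\bz+\bv)\}\,\dd\bz .
\]
Define $o$ in the same way from $\varphi$. Then $\sup_{\bv}|o_n(\bv)-o(\bv)|\le2\int|\tilde\pi_n-\varphi|\to0$. At least one of $\bz$ and $\bz+\bv$ has norm at least $\|\bv\|/2$, so
\[
 \|\bv\|^2o_n(\bv)\le8\int_{\|\bz\|\ge\|\bv\|/2}\|\bz\|^2\,\tilde\pi_n(\bz)\,\dd\bz .
\]
By Assumption~\ref{ass:bvm}, the right-hand side is uniformly small when $n$ and $\|\bv\|$ are large. Hence $\|\bv\|_{\I_n}^2o_n(\bv)$ converges uniformly on $\R^d$ to the bounded function $\|\bv\|_\I^2o(\bv)$.

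The total variation distance between the laws of $\lambda\bM_n\beps$ and $\lambda\bM\beps$ does not depend on $\lambda$, and it tends to zero. The acceptance rate and the ESJD of the standardized chain, which are continuous in $\lambda$, therefore converge to the functions in \eqref{eq:formulae} uniformly on $(0,\infty)$. The limiting ESJD vanishes at both ends of this interval and has a unique maximizer by Theorem~\ref{thm:main}. Standardization only multiplies the ESJD by $n$, so all the assertions follow.
\end{proof}

\end{document}
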